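# Averaged PDHCG and the Optimal Cost of Convex Quadratic Programming with a Prescribed Hessian Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-free solvers for convex quadratic programming (QP) spend their time on products with the Hessian $Q$ and the constraint matrix $A$. Under quadratic growth with constant $\mu$, the restarted primal-dual hybrid conjugate gradient (PDHCG) method of Huang et al. takes $O((\|A\|/\mu)\log(1/\epsilon))$ iterations, each containing a conjugate gradient (CG) solve. We show that placing the quadratic term at the running average preserves this guarantee. It also reduces the leading term of the CG bound by a factor $\sqrt{\|A\|/\mu}$ and a logarithm, and it permits any fixed number of CG steps.

We then determine how many products with $Q$ are needed when its eigenvalues lie in a compact set $\Sigma$, which is arbitrary above a constant multiple of $\mu$. For small $\epsilon$ and up to universal constants, the answer is
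$$\sup_{s\in\Sigma,\ s\gtrsim\mu}\ \min\Big\{\sqrt{\frac{s}{\mu}},\ \frac{\|A\|}{\mu}\Big\}\ \nu_\Sigma(s)\ \log\frac1\epsilon ,$$
where $\nu_\Sigma(s)$ is the polynomial degree needed to halve a residual for $Q+sI$. The upper bound is deterministic. The lower bound holds for randomized methods that know $A$ entirely. The count never exceeds the order $\sqrt{\|Q\|/\mu}\,\log(1/\epsilon)$ of gradient sliding, and for clustered spectra it can be exponentially smaller.

## 1 Introduction

We study the convex quadratic program
$$\min_{x\in\mathbb R^n}\ f(x):=\tfrac12x^TQx+c^Tx\qquad\text{s.t.}\quad Ax\le b,\tag{1}$$
with $Q\succeq0$ and $A\in\mathbb R^{m\times n}$. Large instances arise in control, portfolio selection and statistical learning. Active-set and interior-point solvers factorize matrices, which eventually becomes too expensive. The natural measure of cost is then the number of products with $Q$, $A$ and $A^T$.

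Many solvers in this regime build on the primal-dual hybrid gradient (PDHG) method [3]. Restarts make it converge linearly on linear programs [4]. Lu and Yang [2] obtained a linear rate for (1) with the accelerated method rAPDHG, using quadratic growth of the smoothed duality gap [5].

Huang et al. [1] introduced PDHCG, which solves the primal subproblem by CG. With their adaptive stopping rule, the number of primal-dual iterations does not depend on $Q$. Their bound for each CG solve is of order $\sqrt{1+\|Q\|/\|A\|}$ times a logarithm. Later work develops Halpern-type solvers [6, 7, 8] and local linear convergence for conic QP [9].

Among bounds expressed through the two norms, the best we know come from gradient sliding [10, 11, 12]. Let $a\ge\|A\|$ and let $\mu$ be the growth constant. Then [11, Corollary 1] supplies the gap estimate needed for one restart with $O(1+a/\mu)$ products with $A,A^T$ and $O(1+\sqrt{\|Q\|/\mu})$ products with $Q$.

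These bounds ignore the main reason for using CG, which is its response to the shape of the spectrum. That response is well understood for linear systems and unconstrained quadratics [17, 18, 24]. To our knowledge, it has not been determined how much of it survives when constraints are present.

To state our results, let $\Sigma\subset[0,\infty)$ be a compact set containing $0$ and the eigenvalues of $Q$. Put
$$L=\frac{a^2}{\mu},\qquad \nu_\Sigma(s)=\min\big\{\deg p:\ |p|\le1\text{ on }\Sigma,\ \ p(-s)\ge2\big\}\quad(s>0).\tag{2}$$

We make three contributions. First, we give an averaged PDHCG method with the same convergence guarantee as [1, Theorem 2], under the same hypotheses. It uses $O(\nu_\Sigma(L))$ CG steps per iteration on average, has a computable stopping test, and does not need to know $\Sigma$. Its fixed-step version works with any number $N\ge1$ of CG steps.

Second, we prove a lower bound for every $\Sigma$. Whenever $\Sigma$ has a point comparable to $L$, the *product* of the outer count $a/\mu$ and the inner count $\nu_\Sigma(L)$ is unavoidable, so averaged PDHCG is optimal.

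Third, we give a method that matches the lower bound also when $L$ lies in a wide gap of $\Sigma$ or above it. This yields the formula in the abstract.

Section 2 describes the algorithm and Section 3 states its guarantees. Section 4 gives the optimal complexity, and Section 5 concludes. All proofs are in Appendices A–D. We assume exact arithmetic throughout.

## 2 Restarted Averaged PDHCG Method

### 2.1 The PDHG-Type Iteration

The saddle-point form of (1) is
$$\min_x\max_{y\ge0}\ \mathcal L(x,y):=f(x)+y^T(Ax-b).$$
Write $z=(x,y)$ and $\mathcal Z=\mathbb R^n\times\mathbb R^m_+$. We assume that the set $\mathcal Z^*$ of saddle points is nonempty, and we fix $a>0$ with $a\ge\|A\|$.

---

**Algorithm 1: Restarted averaged PDHCG**

**Input:** $z^{(0)}\in\mathcal Z$, restart frequency $K$, step sizes $0<\tau_k\le 1/(2a)$.

For $j=0,1,\dots$, set $z^0=\bar z^0=z^{(j)}$, $d^0=0$ and $\tau_0=W_0=0$. For $k=1,\dots,K$:

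1. $W_k=W_{k-1}+\tau_k,\quad \omega_k=\tau_k/W_k,\quad s_k=W_k/\tau_k^2$.
2. $y^k=\big[y^{k-1}+A(\tau_kx^{k-1}+\tau_{k-1}d^{k-1})-\tau_kb\big]_+$.
3. $g^k=\tau_k\big(\nabla f((1-\omega_k)\bar x^{k-1}+\omega_kx^{k-1})+A^Ty^k\big)$.
4. Apply averaged CG to $(I+Q/s_k)d=-g^k$. Let $d^k$ be its output and $r^k=(I+Q/s_k)d^k+g^k$.
5. $\tilde x^k=x^{k-1}+d^k,\quad x^k=\tilde x^k-r^k$.
6. $\bar z^k=(1-\omega_k)\bar z^{k-1}+\omega_k(\tilde x^k,y^k)$.

Restart with $z^{(j+1)}=\bar z^K$.

---

Steps 3–6 imply
$$x^k=x^{k-1}-\tau_k\big(\nabla f(\bar x^k)+A^Ty^k\big).\tag{3}$$
Thus the gradient is taken implicitly at the new average $\bar x^k$, whereas PDHCG takes it at the new iterate.

**CG stopping criterion.** Start CG at zero. After $i$ steps, average its iterates $d_0,\dots,d_i$ with weights proportional to $\|r_0\|^{-2},\dots,\|r_i\|^{-2}$, where the $r_l$ are the CG residuals. If a residual vanishes, return the corresponding iterate.

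The residual of the average is the same average of the $r_l$, so it costs no extra product. The $r_l$ are orthogonal, and their affine hull consists of all $p(Q)g^k$ with $\deg p\le i$ and $p(-s_k)=1$. The averaged residual therefore has norm
$$\min\big\{\|p(Q)g^k\|:\ \deg p\le i,\ p(-s_k)=1\big\}.\tag{4}$$
This is minimal residual smoothing [16]. The *fixed* strategy stops at $i=N$. The *adaptive* strategy stops as soon as
$$\|r^k\|\le\tfrac12\|d^k\|.\tag{5}$$

The algorithm combines known devices. Averaging inside the gradient comes from accelerated primal-dual methods [13]. The test (5) and the correction in step 5 follow the hybrid proximal extragradient framework [14]. Related corrections appear in [12] for sliding and in [15] for PDHG.

### 2.2 Motivation and Advantages over PDHCG and Sliding

**Easier linear systems.** With step size $1/(2a)$, PDHCG solves systems in $Q+2aI$ to a tolerance proportional to $K^{-2}$. With the same step size, Algorithm 1 solves systems in $Q+2kaI$ to the tolerance $1/2$. Since $K$ is of order $a/\mu$, a typical shift is now of order $L$.

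**Use of the whole spectrum.** The cost of sliding is set by the largest eigenvalue. Our bounds depend on $\Sigma$ and allow arbitrary multiplicities, so they need no low-rank structure. Table 1 compares the results. The quantity $\mathcal T_\Sigma$ is defined in (7).

*Table 1. Orders of the product counts for $a=\|A\|\ge\mu$ and small $\epsilon$, omitting the factor $\log(1/\epsilon)$.*

| Method | Products with $A,A^T$ | Products with $Q$ |
|---|---|---|
| rAPDHG [2] | $\frac a\mu+\sqrt{\lVert Q\rVert/\mu}+\lVert Q\rVert/a$ | the same |
| PDHCG-adaptive [1] | $\frac a\mu$ | $\frac a\mu\sqrt{1+\lVert Q\rVert/a}$ times a logarithm |
| Sliding [11] with restarts | $\frac a\mu$ | $1+\sqrt{\lVert Q\rVert/\mu}$ |
| Algorithm 1 (Theorem 2) | $\frac a\mu$ | $\frac a\mu\,\nu_\Sigma(L)$ |
| Optimal (Theorems 3 and 4) | $\frac a\mu$ | $\mathcal T_\Sigma$ |

## 3 Convergence Analysis

We use the progress measures and the growth hypothesis of [1].

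**Definition 1 (Duality gap and smoothed gap [5]).** For $z,\hat z,\dot z\in\mathcal Z$ and $\xi>0$, let
$$\operatorname{Gap}(z,\hat z)=\mathcal L(x,\hat y)-\mathcal L(\hat x,y),\qquad G_\xi(z,\dot z)=\max_{\hat z\in\mathcal Z}\big\{\operatorname{Gap}(z,\hat z)-\xi\|\hat z-\dot z\|^2\big\}.$$

**Definition 2 (Quadratic growth).** Let $D=\operatorname{dist}(z^{(0)},\mathcal Z^*)$ and $R=3D/(1-1/e)$. Quadratic growth holds with parameters $\xi,\alpha_\xi>0$ if
$$G_\xi(z,z^*)\ge\alpha_\xi\operatorname{dist}^2(z,\mathcal Z^*)\qquad\text{for all }z^*\in\mathcal Z^*,\ z\in\mathcal Z\cap B_R(z^{(0)}).$$

Convex QPs have this property [2, Theorem 2]. We assume it from now on and set
$$\mu=\min\{\xi,\alpha_\xi\},\qquad W^*=\max\{1/\xi,\ e^2/\alpha_\xi\}\in[1/\mu,\ e^2/\mu].$$
Since $G_\xi$ is nonincreasing in $\xi$, growth also holds with parameters $(\mu,\mu)$. Both theorems below conclude that, for all $j$,
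$$\|z^{(j)}-z^{(0)}\|\le R,\qquad \operatorname{dist}(z^{(j)},\mathcal Z^*)\le e^{-j}D.\tag{6}$$

### 3.1 Averaged PDHCG with Fixed Stopping Strategy

**Theorem 1 (Fixed strategy).** *Run Algorithm 1 with any number $N\ge1$ of CG steps per iteration, and with*
$$\tau_k=\frac{k}{2(Ka+3\|Q\|/N^2)},\qquad K\ge4aW^*+\frac{\sqrt{12\|Q\|W^*}}{N}.$$
*Then (6) holds.*

The result of [1, Theorem 1] requires enough CG steps to reduce the error by a factor of order $K$. Here there is no condition on $N$.

### 3.2 Averaged PDHCG with Adaptive Stopping Strategy

**Theorem 2 (Adaptive strategy).** *Run Algorithm 1 with the test (5), with $\tau_k=1/(2a)$, and with $K\ge2aW^*$. Then (6) holds. Each outer loop uses $2K$ products with $A$ or $A^T$ and at most*
$$\min\Big\{30K\,\nu_\Sigma(L),\ \ 2K+\sqrt{6K\|Q\|/a}\Big\}$$
*products with $Q$, for every compact $\Sigma\subset[0,\infty)$ containing $0$ and the spectrum of $Q$.*

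For $a=\|A\|$, every $K$ allowed in [1, Theorem 2] is allowed here. The CG bound of [1, Proposition 1] sums to order $K\sqrt{1+\|Q\|/a}$ times a logarithm. Even without spectral information, Theorem 2 removes the logarithm and divides the term involving $Q$ by $\sqrt K$.

## 4 Optimal Complexity for a Prescribed Spectrum

Let $c_0=1200$ and assume $L\ge c_0\mu$. For a compact $\Sigma\subset[0,\infty)$ containing $0$, let $\mathcal C(\Sigma,a,\mu)$ consist of the problems (1), of any dimension, such that

- the spectrum of $Q$ lies in $\Sigma$ and $\|A\|\le a$;
- Definition 2 holds with $z^{(0)}=0$ and $\xi=\alpha_\xi=\mu$.

A method receives $\Sigma,a,\mu,\epsilon,b,c$. It may be randomized, query arbitrary vectors and do unlimited other computation. It *solves the class* if, on every instance, its output satisfies $\operatorname{dist}(\hat z,\mathcal Z^*)\le\epsilon D$ with probability at least $1/2$. When $\max\Sigma\ge c_0\mu$, define
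$$\mathcal T_\Sigma=\sup_{s\in\Sigma,\ s\ge c_0\mu}\ \sqrt{\frac{\min\{s,L\}}{\mu}}\ \nu_\Sigma(s).\tag{7}$$

**Theorem 3 (Lower bound).** *Let $\max\Sigma\ge c_0\mu$ and $\epsilon<1/4$. In the worst case, a method that solves $\mathcal C(\Sigma,a,\mu)$ needs*

1. *at least $\frac1{170}\mathcal T_\Sigma\log\frac1{4\epsilon}$ products with $Q$, even if $A$ is given explicitly;*
2. *at least $\frac1{34}\frac a\mu\log\frac1{4\epsilon}$ products with $A$ or $A^T$, even if $Q$ is given explicitly.*

Part 2 is a version of known bounds for linear systems [18, 19], included for completeness. Part 1 is the new statement.

**Theorem 4 (Matching upper bound).** *Suppose that $\Sigma$ meets $[c_0\mu,L]$, and let $\epsilon<1$. A deterministic method solves $\mathcal C(\Sigma,a,\mu)$ with*
$$O\Big(\mathcal T_\Sigma\log\frac a{\mu\epsilon}\Big)\text{ products with }Q\qquad\text{and}\qquad O\Big(\frac a\mu\log\frac a{\mu\epsilon}\Big)\text{ products with }A,A^T .$$
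*The constants are universal. For $\epsilon\le\mu/a$, the optimal counts are therefore $\Theta(\mathcal T_\Sigma\log\frac1\epsilon)$ and $\Theta(\frac a\mu\log\frac1\epsilon)$, and they are attained together.*

In particular, Theorem 4 covers every compact $\Sigma\supseteq[0,c_0\mu]$. Lemma 3 below, together with $\nu_\Sigma(\max\Sigma)=1$, gives
$$\mathcal T_\Sigma\le3\min\Big\{\sqrt{\max\Sigma/\mu},\ \ \frac a\mu\nu_\Sigma(L)\Big\}.$$
If $\Sigma$ has a point $s\ge c_0\mu$ in $[L/2,2L]$, the same lemma gives $\mathcal T_\Sigma\ge\frac a{6\mu}\nu_\Sigma(L)$. This proves the following.

**Corollary 1 (Optimality of averaged PDHCG).** *Suppose that $\Sigma$ has a point $s\ge c_0\mu$ in $[L/2,2L]$, and let $\epsilon\le1/16$. The method of Theorem 2 with $K=\lceil2e^2a/\mu\rceil$ is optimal on $\mathcal C(\Sigma,a,\mu)$ in both counts, up to universal constants.*

Table 2 gives examples. In its first four rows the sliding bound is $\sqrt{\Lambda/\mu}$.

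*Table 2. Values of $\mathcal T_\Sigma$, with $\Lambda\ge2L$ and $q>0$.*

| $\Sigma$ | $\mathcal T_\Sigma$ |
|---|---|
| $[0,\Lambda]$ | $\Theta(\sqrt{\Lambda/\mu})$ |
| $[0,L]\cup\{\Lambda i^{-q}:i\ge1\}$ | $O\big(\frac a\mu(\Lambda/L)^{1/(q+2)}\big)$ |
| $[0,L]\cup[\Lambda/2,\Lambda]$ | $O\big(\frac a\mu\log\frac\Lambda L\big)$ |
| $[0,c_0\mu]\cup[\Lambda/2,\Lambda]$ | $O\big(\frac a\mu+\log\frac\Lambda\mu\big)$ |
| $\{0,s\}$ with $c_0\mu\le s\le L$ | $\sqrt{s/\mu}$ |

The first row follows from the extremality of Chebyshev polynomials. For the second, place roots at the largest $O((\Lambda/L)^{1/(q+2)})$ points and use a Chebyshev polynomial on the remaining interval. The third and fourth use $(1-\lambda/s)(1-\lambda/\Lambda)^{\lceil\log_2(\Lambda/s)\rceil}$ with $s=L$ and $s=c_0\mu$.

The first row and Theorem 3 show that the dependence on $N$ in Theorem 1 is optimal. The last row shows a limit of CG under constraints. If $\|Q\|\le L$, two distinct eigenvalues are already as hard as a full interval, although every system in $Q+sI$ is then solved in two steps.

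## 5 Conclusion

Moving the quadratic term to the running average keeps the convergence guarantee of PDHCG and makes its CG work optimal on every spectral set with a point near $a^2/\mu$. For all sets that contain $0$ and meet $[c_0\mu,a^2/\mu]$, formula (7) gives the optimal cost.

As in [1], the methods need a bound on the growth constant. The method of Theorem 4 also needs $\Sigma$ and is mainly of theoretical interest. We have not determined the optimal cost for all spectral sets outside this family, and we report no experiments.

## A Proofs for the Outer Loop

**Lemma 1.** *Suppose (5) holds throughout an outer loop. Then, for $1\le k\le K$ and all $z\in\mathcal Z$,*
$$W_k\operatorname{Gap}(\bar z^k,z)+\tfrac14\|(\tilde x^k,y^k)-z\|^2\le\tfrac12\|z^0-z\|^2 .$$

*Proof.* We have $W_k\bar x^k=W_{k-1}\bar x^{k-1}+\tau_k\tilde x^k$. The gradient inequality at $\bar x^k$ therefore gives
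$$W_kf(\bar x^k)-W_{k-1}f(\bar x^{k-1})-\tau_kf(x)\le\tau_k\langle\nabla f(\bar x^k),\tilde x^k-x\rangle .$$
The other terms of the gap are affine in $\bar z^k$. Adding them and using (3),
$$W_k\operatorname{Gap}(\bar z^k,z)-W_{k-1}\operatorname{Gap}(\bar z^{k-1},z)\le\langle x^{k-1}-x^k,\tilde x^k-x\rangle+\tau_k\langle A\tilde x^k-b,\,y-y^k\rangle.\tag{8}$$

The first term on the right equals
$$\tfrac12\|x^{k-1}-x\|^2-\tfrac12\|x^k-x\|^2+\tfrac12\|r^k\|^2-\tfrac12\|d^k\|^2 .$$
By (5), its last two terms sum to at most $-\frac38\|d^k\|^2$.

For the second term, let $\chi_k=\tau_k\langle Ad^k,y-y^k\rangle$. The vector $\tau_k(A\tilde x^k-b)$ is the increment inside the projection in step 2, plus $\tau_kAd^k-\tau_{k-1}Ad^{k-1}$. By the projection inequality, the second term is at most
$$\tfrac12\|y^{k-1}-y\|^2-\tfrac12\|y^k-y\|^2+\chi_k-\chi_{k-1}+\tau_{k-1}\langle Ad^{k-1},y^k-y^{k-1}\rangle-\tfrac12\|y^k-y^{k-1}\|^2 .$$
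Since $\tau_{k-1}\|A\|\le\frac12$, its last two terms sum to at most $\frac18\|d^{k-1}\|^2$.

Summing (8) now yields
$$W_k\operatorname{Gap}(\bar z^k,z)\le\tfrac12\|z^0-z\|^2-\tfrac12\|z^k-z\|^2+\chi_k-\tfrac38\|d^k\|^2 .$$
To finish, use $\chi_k\le\frac14\|d^k\|^2+\frac14\|y^k-y\|^2$ and $\frac14\|\tilde x^k-x\|^2\le\frac12\|x^k-x\|^2+\frac18\|d^k\|^2$. ∎

**Lemma 2.** *Let $z^+\in\mathcal Z\cap B_R(z^{(0)})$ satisfy $\operatorname{Gap}(z^+,z)\le\|z^0-z\|^2/(2W^*)$ for all $z\in\mathcal Z$. Then $\operatorname{dist}(z^+,\mathcal Z^*)\le e^{-1}\operatorname{dist}(z^0,\mathcal Z^*)$. Consequently, Algorithm 1 satisfies (6) whenever (5) always holds and $W_K\ge W^*$.*

*Proof.* This is the restart argument of [2, 5]. Let $z^*$ be the point of $\mathcal Z^*$ nearest to $z^0$. We have $\|z^0-z\|^2\le2\|z^0-z^*\|^2+2\|z-z^*\|^2$ and $1/W^*\le\xi$. Hence
$$\alpha_\xi\operatorname{dist}^2(z^+,\mathcal Z^*)\le G_\xi(z^+,z^*)\le\|z^0-z^*\|^2/W^*,$$
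which proves the first claim.

For Algorithm 1, take $z=z^*$ in Lemma 1. The gap is then nonnegative, so every $(\tilde x^k,y^k)$ lies within $\sqrt2\|z^0-z^*\|$ of $z^*$. So does their average, and thus
$$\|z^{(j+1)}-z^{(j)}\|\le3\operatorname{dist}(z^{(j)},\mathcal Z^*).$$
If (6) holds up to index $j$, summing these bounds puts $z^{(j+1)}$ in $B_R(z^{(0)})$. Lemma 1 and the first claim then give (6) for $j+1$. ∎

## B Proofs for Fixed and Adaptive CG

Let $T_i$ denote the Chebyshev polynomial of degree $i$. Part 2 of the next lemma is what lets us meet the test (5) without a logarithmic loss on an arbitrary spectrum.

**Lemma 3.** *Let $\Sigma\subset[0,\infty)$ be compact with $0\in\Sigma$, and let $s>0$.*

1. *The function $\nu_\Sigma$ is nonincreasing, and $\nu_\Sigma(s/\kappa)\le3\sqrt\kappa\,\nu_\Sigma(s)$ for $\kappa\ge1$.*
2. *There is a polynomial $\Phi_s$ of degree at most $5\nu_\Sigma(s)-1$ with $\Phi_s(-s)=1$ and $(1+\lambda/s)|\Phi_s(\lambda)|\le\frac13$ on $\Sigma$. Moreover, $t\mapsto\Phi_s(-t)$ has nonnegative coefficients.*

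*Proof.* Write $\nu=\nu_\Sigma(s)\ge1$. We may assume that $\Sigma$ has at least $\nu+1$ points. Otherwise, the polynomial of degree $|\Sigma|$ that vanishes on $\Sigma$ and equals $2$ at $-s$ shows that $\nu=|\Sigma|$. It also shows that adding a point close to $0$ leaves $\nu$ unchanged.

By the alternation theorem, there are a polynomial $p$ of degree $\nu$ and points $\lambda_0<\dots<\lambda_\nu$ in $\Sigma$ such that $|p|\le1$ on $\Sigma$ and $p(\lambda_i)=(-1)^i$. The $i$-th Lagrange basis polynomial for these points has sign $(-1)^i$ at $-s$. So $p$ maximizes the value at $-s$ among polynomials of degree at most $\nu$ bounded by $1$ on $\Sigma$, and $p(-s)\ge2$.

All roots of $p$ lie in $(\lambda_0,\lambda_\nu)$. Hence $p(0)\ge p(\lambda_0)=1$, and $0\in\Sigma$ forces $p(0)=1$. Therefore
$$P(t):=p(-t)=\prod_{i=1}^\nu(1+t/\theta_i),\qquad\theta_i>0,\qquad P(s)\ge2 .$$
On $[0,\infty)$ this function is increasing, convex and log-concave.

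Since $P$ is increasing, $\nu_\Sigma$ is nonincreasing. Log-concavity gives $P(s/\kappa)\ge2^{1/\kappa}\ge1+(\log2)/\kappa$. Also $T_i(1+x)\ge1+i^2x$ for $x\ge0$. So $T_i\circ p$ is admissible in (2) at $s/\kappa$ for $i=\lceil\sqrt{\kappa/\log2}\,\rceil\le3\sqrt\kappa$. This proves part 1.

For part 2, define
$$\Phi_s(-t)=\frac{P(s)-P(t)}{(s-t)P'(s)}\left(\frac{P(t)}{P(s)}\right)^4 .$$
This polynomial in $t$ has degree $5\nu-1$, has nonnegative coefficients, and equals $1$ at $t=s$. Convexity gives $sP'(s)\ge P(s)-1$. Hence, for $\lambda\in\Sigma$,
$$(1+\lambda/s)|\Phi_s(\lambda)|\le\frac{P(s)+1}{P(s)-1}\cdot\frac1{16}\le\frac3{16}.\qquad∎$$

**Lemma 4.** *The test (5) holds after $N\ge1$ steps of averaged CG if either $N\ge5\nu_\Sigma(s_k)-1$ or $N^2\ge3\|Q\|/s_k$.*

*Proof.* Let $C=I+Q/s_k$ and $d_*=-C^{-1}g^k$. Suppose that a polynomial $p$ of degree at most $N$ satisfies $p(-s_k)=1$ and $\|Cp(Q)\|\le\frac13$. Then (4) gives $\|r^k\|\le\frac13\|d_*\|$. Since $C\succeq I$, we have $\|d_*\|\le\|d^k\|+\|r^k\|$, and (5) follows.

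In the first case, take $p=\Phi_{s_k}$. In the second, let $\kappa=\|C\|\le1+N^2/3$ and take $p(\lambda)=F(1+\lambda/s_k)$, where
$$F(t)=\frac{\kappa\,\big(1-T_{N+1}(1-2t/\kappa)\big)}{2(N+1)^2\,t}.$$
Then $\deg F=N$ and $F(0)=1$. On $[0,\kappa]$ we have $0\le tF(t)\le\kappa/(N+1)^2\le\frac13$. ∎

**Proof of Theorem 1.** Put $\theta=Ka+3\|Q\|/N^2$. Then $\tau_k\le1/(2a)$, $W_k=k(k+1)/(4\theta)$ and $s_k\ge\theta\ge3\|Q\|/N^2$. By Lemma 4, the test (5) always holds. The condition on $K$ implies
$$K^2\ge4aW^*K+12\|Q\|W^*/N^2=4\theta W^*.$$
So $W_K\ge W^*$, and Lemma 2 applies. ∎

**Proof of Theorem 2.** Here $W_K=K/(2a)\ge W^*$, so Lemma 2 gives (6). Moreover $s_k=2ka$ and $s_K\ge L$. Counting step 3, Lemmas 3 and 4 bound the number of products with $Q$ in iteration $k$ by
$$5\nu_\Sigma(s_k)\le15\sqrt{K/k}\ \nu_\Sigma(L),\qquad\text{and also by}\qquad2+\sqrt{3\|Q\|/(2ka)}.$$
Sum over $k$, using $\sum_{k\le K}k^{-1/2}\le2\sqrt K$. Each iteration uses one product with $A$ and one with $A^T$. ∎

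## C Proof of the Lower Bound

We build a block with spectrum in $\Sigma$ that takes many products to cross, and we join copies of it by constraints. Chains with delays appear in lower bounds for distributed and affinely constrained optimization [22, 23]. Polynomial duality and random rotations are used for matrix query lower bounds in [18–21]. What we need in addition is a block that transmits a signal without attenuation on an arbitrary spectral set.

**Lemma 5 (Delay block).** *Let $0,s\in\Sigma$ with $s>0$. There are an integer $\ell\ge\nu_\Sigma(s)/5$, a matrix $J=\operatorname{diag}(0,\lambda_1,\dots,\lambda_r)$ with $\lambda_i\in\Sigma\cap[s,\infty)$, and unit vectors $u,v$ such that*

1. *$u$ and $v$ have the same first coordinate $\gamma\ge1/\sqrt3$;*
2. *$v^TJ^iu=0$ for $0\le i<\ell$.*

*Proof.* Let $\Sigma_+=\Sigma\cap[s,\infty)$. Let $\ell$ be the least degree of a polynomial with $|p|\le1$ on $\Sigma_+$ and $p(0)\ge2$. Equivalently, $\ell=\nu_{\Sigma_+-s}(s)$.

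The set $\Sigma_+-s$ contains $0$. Apply Lemma 3(2) to it and put $\Psi(\lambda)=\Phi_s(\lambda-s)$. Then $\Psi(0)=1$ and $(\lambda/s)|\Psi(\lambda)|\le\frac13$ on $\Sigma_+$. The sign of the coefficients gives $0\le\Psi\le1$ on $[0,s]$ and $\Psi(-s)\ge1$. Thus $(1-\lambda/s)\Psi(\lambda)$ is admissible in (2), and $\nu_\Sigma(s)\le5\ell$.

Let $\mathbf m(\lambda)=(1,\lambda,\dots,\lambda^{\ell-1})$. The vector $\mathbf m(0)$ lies in the compact set $\operatorname{conv}\{\pm2\mathbf m(\lambda):\lambda\in\Sigma_+\}$. Otherwise, separation would give a polynomial of degree less than $\ell$ with $p(0)>2\max_{\Sigma_+}|p|$, contradicting the choice of $\ell$. Hence there are finitely many $\lambda_i\in\Sigma_+$ and real weights $w_i$ with
$$\sum_i|w_i|\le2,\qquad p(0)=\sum_iw_i\,p(\lambda_i)\quad\text{whenever }\deg p<\ell .$$
Take $\gamma=(1+\sum_i|w_i|)^{-1/2}$ and
$$u=\gamma\big(1,(\sqrt{|w_i|})_i\big),\qquad v=\gamma\big(1,(-\operatorname{sgn}(w_i)\sqrt{|w_i|})_i\big).$$
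Then $v^Tp(J)u=\gamma^2\big(p(0)-\sum_iw_ip(\lambda_i)\big)=0$ for $\deg p<\ell$. ∎

**Lemma 6 (Growth).** *Let $24\mu\le t\le L$, and let $Q\succeq0$ have all its nonzero eigenvalues at least $t$. Let $M$ have $\dim\ker Q$ rows, with $\|M\|\le1$ and $\|Mx\|^2\ge(24\mu/t)\|x\|^2$ on $\ker Q$. For $x^*\in\ker Q$, set*
$$c=0,\qquad A=\frac a{\sqrt2}\begin{pmatrix}M\\-M\end{pmatrix},\qquad b=Ax^*.$$
*Then $\|A\|\le a$ and $\mathcal Z^*=\{x^*\}\times\{(y_1,y_2):y_1=y_2\ge0\}$. Quadratic growth holds on all of $\mathcal Z$ with $\xi=\alpha_\xi=\mu$.*

*Proof.* The restriction of $M$ to $\ker Q$ is bijective. So $x^*$ is the only feasible point with objective value zero, and $M^T$ is injective. The KKT conditions give the stated $\mathcal Z^*$.

Fix $z\in\mathcal Z$ and $z^*\in\mathcal Z^*$. Let $\Pi$ be the projector onto $\ker Q$, and put
$$\Delta=x-x^*,\qquad w=(I-\Pi)\Delta,\qquad r=\frac a{\sqrt2}M\Delta,\qquad\sigma^2=\frac{24\mu}t\le1 .$$
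In the definition of $G_\mu$, choose $\hat x=x^*-\Pi A^Ty/(2\mu)$ and $\hat y=y^*+([r]_+,[-r]_+)/(2\mu)$. This gives
$$\begin{aligned}G_\mu(z,z^*)&\ge\tfrac12\Delta^TQ\Delta+\tfrac L8\|M\Delta\|^2+\tfrac L8\|\Pi M^T(y_1-y_2)\|^2\\&\ge\tfrac t8\big(\|w\|^2+\|M\Delta\|^2+\sigma^2\|y_1-y_2\|^2\big).\end{aligned}$$
The last step uses that the square map $M|_{\ker Q}$ and its adjoint $\Pi M^T$ have the same singular values.

From $\sigma\|\Pi\Delta\|\le\|M\Delta\|+\|w\|$ we get $\sigma^2\|\Delta\|^2\le3(\|M\Delta\|^2+\|w\|^2)$. Therefore
$$G_\mu(z,z^*)\ge\mu\big(\|\Delta\|^2+\tfrac12\|y_1-y_2\|^2\big)=\mu\operatorname{dist}^2(z,\mathcal Z^*).\qquad∎$$

**Lemma 7 (Random rotation).** *Let $\mathcal H=\bigoplus_i\mathcal H_i$ be an orthogonal decomposition of a Euclidean space, and let $F$ be a linear operator on $\mathcal H$. Let $E_0\subset\dots\subset E_T$ be subspaces with $E_k=\bigoplus_i(E_k\cap\mathcal H_i)$ for all $k$, and $FE_k\subset E_{k+1}$ for $k<T$.*

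*Fix a unit vector $\varphi\in\mathbb R^h$. Let $U=\bigoplus_iU_i$, where the $U_i$ are independent Haar orthogonal maps on $\mathcal H_i\otimes\mathbb R^h$. Suppose a method is told $U$ on $E_0\otimes\varphi$, makes $T$ products with $U(F\otimes I)U^T$, and outputs $\hat w$. If $h$ is large enough in terms of $T$ and $\dim\mathcal H$, then with probability at least $3/4$,*
$$\|\hat w-U(w^*\otimes\varphi)\|\ge\operatorname{dist}(w^*,E_T)/\sqrt2\qquad\text{for all }w^*\in\mathcal H.$$

*Proof.* Condition on the random seed of the method. After $k$ products, we will have revealed $U$ on a subspace
$$V=E_k\otimes\varphi+\mathcal H\otimes S,\qquad S\subset\mathbb R^h,$$
starting from $S=\{0\}$. This subspace splits along the blocks. Every revelation evaluates some $U_i$ or $U_i^T$ at a vector determined by the past. By Haar invariance, the unrevealed parts of the $U_i$ remain independent Haar isometries between the corresponding orthogonal complements.

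Process the next query one block at a time. In block $i$, let $w_i$ be its component orthogonal to $UV$. If $w_i\ne0$, reveal $U^Tw_i$ and view it as a $\dim\mathcal H_i\times h$ matrix. Add its row space to $S$, and reveal $U$ on the enlarged $V$.

After all blocks are processed, the query lies in $UV$. Replace $E_k$ by $E_{k+1}$ and reveal $U$ on the new $V$. This determines the answer to the query. Process the output in the same way, without increasing $k$. At the end,
$$U^T\hat w\in E_T\otimes\varphi+\mathcal H\otimes S,\qquad\dim S\le(T+1)\dim\mathcal H .$$

We now bound $\|P_S\varphi\|$, where $P_S$ is the orthogonal projector onto $S$. Consider one enlargement, made while $\varphi\notin S$. Let $\varphi'$ be the unit vector along $P_{S^\perp}\varphi$, and let $S'=(S+\mathbb R\varphi)^\perp$. The direction of $U^Tw_i$ is conditionally uniform in
$$(\mathcal H_i\otimes S')\ \oplus\ \big((\mathcal H_i\cap E_k^\perp)\otimes\varphi'\big).$$
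It is therefore distributed as the direction of $\Gamma+g\varphi'^T$, where $\Gamma$ and $g$ are standard Gaussian in $\mathcal H_i\otimes S'$ and $\mathcal H_i\cap E_k^\perp$. The new row space is orthogonal to $S$, so $\|P_S\varphi\|^2$ increases by at most
$$\max_{0\ne\zeta\in\mathcal H_i}\frac{(g^T\zeta)^2}{\|\Gamma^T\zeta\|^2}\le\frac{\|g\|^2}{\lambda_{\min}(\Gamma\Gamma^T)} .$$

Since $\dim S'\ge h-1-(T+1)\dim\mathcal H$, the law of large numbers shows that this ratio tends to zero in probability as $h\to\infty$, uniformly over the past. There are at most $(T+1)\dim\mathcal H$ enlargements. So for large $h$ we have $\|P_S\varphi\|^2\le\frac12$ throughout, with probability at least $3/4$. On that event, applying $P_{E_T^\perp}\otimes P_{S^\perp}$ to $U^T\hat w-w^*\otimes\varphi$ gives the claim. ∎

**Proof of Theorem 3.** Suppose the method uses at most $T$ products of the relevant kind.

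*Part 1: the chain.* Fix $s\in\Sigma$ with $s\ge c_0\mu$, and take $J,u,v,\gamma,\ell$ from Lemma 5. Put
$$t=\min\{s,L\},\qquad\rho=1-17\sqrt{\mu/t}\ \ge\tfrac12 .$$
Choose $q>T+1$ with $\rho^{2(q-T-1)}\le\frac12$. For $x=(x_1,\dots,x_q)$, with blocks of the size of $J$ and with $x_0=0$, define
$$Q=\operatorname{diag}(J,\dots,J),\qquad(Mx)_i=\tfrac12\big(u^Tx_i-\rho\,v^Tx_{i-1}\big),\qquad x_i^*=\rho^{i-1}\mathbf e_1 .$$

Then $\|M\|\le1$, $Qx^*=0$ and $Mx^*=(\gamma/2,0,\dots,0)$. The kernel of $Q$ has dimension $q$. On it, $M$ acts as $\frac\gamma2(I-\rho\,\mathrm{Shift})$, so
$$\|Mx\|^2\ge\frac{(1-\rho)^2}{12}\|x\|^2\ge\frac{24\mu}t\|x\|^2\qquad(x\in\ker Q).$$
Thus the hypotheses of Lemma 6 hold.

*Part 1: the subspaces.* For $k=j\ell+i$ with $0\le i<\ell$, let
$$E_k=\big\{x:\ x_{j+1}\in\operatorname{span}(u,Ju,\dots,J^iu),\ \ x_{j+2}=\dots=x_q=0\big\}.$$
These subspaces are nested, $QE_k\subset E_{k+1}$, and $M^TMx^*\in E_0$. The first $j+1$ rows of $M$ belong to $E_k$. By Lemma 5(2), the other rows are orthogonal to $E_k$. So $E_k$ is invariant under $M^TM$ and splits along its eigenspaces.

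*Part 1: the random instance.* Apply Lemma 7 with $F=Q$ and with these eigenspaces as the $\mathcal H_i$. Use the data
$$\tilde Q=U(Q\otimes I)U^T,\qquad\tilde M=M\otimes I,\qquad\tilde x^*=U(x^*\otimes\varphi).$$
Since $U$ commutes with $\tilde M^T\tilde M$, these data also satisfy the hypotheses of Lemma 6. The resulting instance lies in $\mathcal C(\Sigma,a,\mu)$ and has $D=\|x^*\|$.

Its matrix $A$ does not depend on $U$. Its vector $b$ is determined by $U$ on $E_0\otimes\varphi$, because $\tilde M^T$ is injective and $\tilde M^T\tilde M\tilde x^*=U(M^TMx^*\otimes\varphi)$.

The method succeeds with probability at least $1/2$, so success and the event of Lemma 7 occur together with positive probability. Vectors in $E_T$ vanish beyond the first $j_0=\lfloor T/\ell\rfloor+1$ blocks. Hence
$$\epsilon^2\ge\frac{\operatorname{dist}^2(x^*,E_T)}{2\|x^*\|^2}\ge\frac{\rho^{2j_0}-\rho^{2q}}2\ge\frac{\rho^{2j_0}}4 ,$$
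and so $4\epsilon\ge\rho^{T/\ell}$. Since $\log(1/\rho)\le2(1-\rho)$,
$$T\ge\frac\ell{34}\sqrt{\frac t\mu}\,\log\frac1{4\epsilon}.\tag{9}$$
Use $\ell\ge\nu_\Sigma(s)/5$ and take the supremum over $s$.

*Part 2.* Use the same chain with scalar blocks $J=0$ and $u=v=1$, and with $t=L$. Then $Q=0$. Apply Lemma 7 to $\mathcal H=\mathbb R^q\oplus\mathbb R^q$ and $F(x,\eta)=(M^T\eta,Mx)$. Let $E_k$ consist of the pairs with $x$ supported on the first $k$ coordinates and $\eta$ on the first $k+1$.

Take $\tilde M=U_2(M\otimes I)U_1^T$ and $\tilde x^*=U_1(x^*\otimes\varphi)$. Lemma 6 again applies. The vector $b$ is determined by $U$ on $E_0\otimes\varphi$, since $(0,Mx^*)\in E_0$. One product with $U(F\otimes I)U^T$ simulates a product with $A$ or $A^T$. The same calculation with $w^*=(x^*,0)$ gives (9) with $\ell=1$ and $t=L$. ∎

## D Proof of the Matching Upper Bound

The method is an inexact proximal point iteration [25]. Its subproblems are solved by Douglas–Rachford splitting [26] in a metric that is a polynomial in $Q$. Polynomial preconditioning of this kind is used in [22, 23]. Our metric is a sum of two polynomials, one for each side of $L$, and sliding lets us apply them at different frequencies.

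We use the following result ([11, Corollary 1] with two functions and no operators; see also [10]).

**Sliding theorem.** *Let $p_1,p_2$ be convex with $L_1$- and $L_2$-Lipschitz gradients, and let $p=p_1+p_2$. Given $x$ and $\varepsilon>0$, a deterministic method returns $x'$ with $p(x')-p(\hat x)\le\varepsilon\|x-\hat x\|^2$ for all $\hat x$. It evaluates $\nabla p_i$ at most $O(1+\sqrt{L_i/\varepsilon})$ times.*

**Proof of Theorem 4.** The symbols $\lesssim$ and $\asymp$ hide universal constants. Put $\beta=\mu/e^2=1/W^*$ and $H=Q+\beta I$, and write $\nu=\nu_\Sigma$.

*Step 1: the metric.* For $s>0$, let $\pi_s(\lambda)=(1-\Phi_s(\lambda))/(\lambda+s)$. By Lemma 3, this is a polynomial of degree less than $5\nu(s)$, and $\frac23\le(\lambda+s)\pi_s(\lambda)\le\frac43$ on $\Sigma$.

Let $s_-=\max(\Sigma\cap[0,L])$ and $s_+=\min(\Sigma\cap[L,\infty))$. By assumption, $s_-\ge c_0\mu$. Define
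$$B_1=\beta I+s_-\,Q\pi_{s_-}(Q),\qquad B_2=L\,Q\pi_{s_+}(Q),\qquad B=B_1+B_2 .$$
If $s_+$ does not exist, set $B_2=0$ and omit the terms containing $s_+$.

On the eigenspace of $Q$ for $\lambda$, the eigenvalue of $B$ is
$$\asymp\ \beta+\frac{s_-\lambda}{\lambda+s_-}+\frac{L\lambda}{\lambda+s_+}.$$
This is $\asymp\lambda+\beta$ for $\lambda\le s_-$ and $\asymp L$ for $\lambda\ge s_+$. These two cases exhaust $\Sigma$. In the semidefinite order, therefore,
$$\beta I\preceq B,\qquad B\lesssim H,\qquad B\lesssim LI,\qquad B^{-1}\lesssim H^{-1}+L^{-1}I.\tag{10}$$

*Step 2: the subproblem.* For a center $z^\circ\in\mathcal Z$, let
$$\psi(x)=f(x)+\tfrac\beta2\|x-x^\circ\|^2,\qquad\phi(x)=\max_{y\ge0}\big\{y^T(Ax-b)-\tfrac\beta2\|y-y^\circ\|^2\big\}.$$
The maximizer is $y(x)=[y^\circ+(Ax-b)/\beta]_+$. The gradient $\nabla\phi(x)=A^Ty(x)$ is $e^2L$-Lipschitz. Strong concavity in $y$ gives
$$\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle\ge\tfrac\beta2\|y(x')-y(x)\|^2 .\tag{11}$$

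Let $\hat x$ minimize $\psi+\phi$, and put $\hat y=y(\hat x)$ and $\hat z=(\hat x,\hat y)$. The optimality conditions are
$$\nabla f(\hat x)+A^T\hat y=\beta(x^\circ-\hat x),\qquad\langle A\hat x-b+\beta(y^\circ-\hat y),\,y-\hat y\rangle\le0\quad(y\ge0).\tag{12}$$
They imply, for all $z\in\mathcal Z$,
$$\operatorname{Gap}(\hat z,z)\le\tfrac\beta2\big(\|z^\circ-z\|^2-\|\hat z-z\|^2-\|\hat z-z^\circ\|^2\big).\tag{13}$$
In particular, $\|\hat z-z^\circ\|\le\operatorname{dist}(z^\circ,\mathcal Z^*)$.

*Step 3: contraction.* Take all proximal maps in the norm $\|\cdot\|_B$; they are nonexpansive in that norm. Set
$$\mathcal D(w)=w+\operatorname{prox}_\psi(2\operatorname{prox}_\phi w-w)-\operatorname{prox}_\phi w,\qquad\hat w=\hat x+B^{-1}A^T\hat y .$$
For a given $w$, write
$$e_1=\operatorname{prox}_\phi w-\hat x,\qquad e_2=\operatorname{prox}_\psi(2\operatorname{prox}_\phi w-w)-\hat x,\qquad p=\nabla\phi(\hat x+e_1)-\nabla\phi(\hat x).$$
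The optimality conditions of the two proximal maps read
$$w-\hat w=e_1+B^{-1}p,\qquad e_1-B^{-1}p=e_2+B^{-1}He_2 .$$
Hence $\mathcal D(w)-\hat w=e_2+B^{-1}p$. Expanding the squares gives
$$\|w-\hat w\|_B^2-\|\mathcal D(w)-\hat w\|_B^2=\|e_1-e_2\|_B^2+2\langle p,e_1\rangle+2\|e_2\|_H^2=:\Xi$$
and
$$\|w-\hat w\|_B^2=4\langle p,e_1\rangle+\|e_2+B^{-1}He_2\|_B^2 .\tag{14}$$

Adding (11) to its mirror image shows that $\langle p,e_1\rangle\ge\beta\|y(\hat x+e_1)-\hat y\|^2\gtrsim\|p\|^2/L$. By (10) and (14),
$$\|w-\hat w\|_B^2\lesssim\langle p,e_1\rangle+\|e_2\|_H^2+\|He_2\|^2/L .$$
Since $He_2=B(e_1-e_2)-p$ and $B\lesssim LI$, the right side is $\lesssim\Xi$. So there is a universal $\varrho\in[\frac34,1)$ with
$$\|\mathcal D(w)-\hat w\|_B\le\varrho\|w-\hat w\|_B .\tag{15}$$
The same identities give
$$\|e_1\|_B,\ \|e_2\|_B\le\|w-\hat w\|_B,\qquad\sqrt\beta\,\|y(\hat x+e_1)-\hat y\|\le\tfrac12\|w-\hat w\|_B .\tag{16}$$

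*Step 4: cost of the proximal maps.* Fix $\delta=(1-\varrho)/26$ and a starting point $x$.

For $\operatorname{prox}_\phi w$, apply the sliding theorem with $\varepsilon=\delta^2\beta/2$ to
$$p_1=\tfrac12\|\cdot-w\|_{B_1}^2,\qquad p_2=\phi+\tfrac12\|\cdot-w\|_{B_2}^2 .$$
Here $L_1\lesssim s_-$ and $L_2\lesssim L$. By (11) and $B\succeq\beta I$, the output satisfies
$$\|x'-\operatorname{prox}_\phi w\|_B^2+\beta\|y(x')-y(\operatorname{prox}_\phi w)\|^2\le\delta^2\|x-\operatorname{prox}_\phi w\|_B^2 .\tag{17}$$
This uses $O(a/\mu)$ products with $A,A^T$. The number of products with $Q$ is
$$\lesssim\sqrt{s_-/\mu}\ \nu(s_-)+\sqrt{L/\mu}\ \nu(s_+)\le2\mathcal T_\Sigma .$$

Evaluating $\operatorname{prox}_\psi$ means solving a system in $H+B$. By (10), the eigenvalues of $\pi_\beta(Q)(H+B)$ lie between two positive universal constants. This matrix is symmetric and commutes with $B$. Hence $O(1)$ Richardson steps preconditioned by $\pi_\beta(Q)$ reduce the error in $\|\cdot\|_B$ by the factor $\delta$. By Lemma 3(1), the number of products with $Q$ is
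$$\lesssim\nu(\beta)\lesssim\sqrt{s_-/\mu}\ \nu(s_-)\le\mathcal T_\Sigma .$$

*Step 5: one inexact step.* Call a pair $(w,x)$ *$E$-accurate* if $\|w-\hat w\|_B\le E$ and $\|x-\hat x\|_B\le2E$. Starting both solvers of Step 4 at $x$, compute
$$x'\approx\operatorname{prox}_\phi w,\qquad x''\approx\operatorname{prox}_\psi(2x'-w),\qquad w'=w+x''-x' .$$

Suppose $(w,x)$ is $E$-accurate. By (16) and (17), the error in $x'$ is at most $3\delta E$. This moves the target of the second solver by at most $6\delta E$. That target is then within $4E$ of $x$, so the second solver adds an error of at most $4\delta E$. Altogether, $\|w'-\mathcal D(w)\|_B\le13\delta E$.

Let $\varrho'=(1+\varrho)/2$. Then (15) gives $\|w'-\hat w\|_B\le\varrho'E$. Also $\|x'-\hat x\|_B\le(1+3\delta)E\le2\varrho'E$. Thus $(w',x')$ is $\varrho'E$-accurate. Moreover, (16) and (17) give
$$\sqrt\beta\,\big\|(x',y(x'))-\hat z\big\|\le2E .\tag{18}$$

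*Step 6: moving the center.* Let $\Delta$ denote differences between the quantities belonging to two centers. Combining the two copies of (12) gives
$$\|\Delta\hat x\|_Q^2+\beta\|\Delta\hat z\|^2\le\beta\langle\Delta z^\circ,\Delta\hat z\rangle,\qquad A^T\Delta\hat y=\beta\Delta x^\circ-H\Delta\hat x .$$
The first relation yields $\|\Delta\hat z\|\le\|\Delta z^\circ\|$ and $\|\Delta\hat x\|_H\le\sqrt\beta\|\Delta z^\circ\|$. The second then yields $\|A^T\Delta\hat y\|_{H^{-1}}\le2\sqrt\beta\|\Delta z^\circ\|$. Finally, $\|A^T\Delta\hat y\|^2/L\le\mu\|\Delta z^\circ\|^2$. By (10), there is a universal $C$ with
$$\|\Delta\hat x\|_B+\|\Delta\hat w\|_B\le C\sqrt\beta\,\|\Delta z^\circ\| .\tag{19}$$

*Step 7: the method.* Start with $z^{(0)}=0$ and $(w,x)=(0,0)$. In stage $j$, use the center $z^{(j)}$ and perform a prescribed number of inexact steps. Set $z^{(j+1)}=(x',y(x'))$ from the last step, and carry the pair over to the next stage.

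Let $D_j=2^{-j}D$. We claim that $O(\log(a/\mu))$ steps in stage $0$, and $O(1)$ steps in each later stage, maintain two properties:

- $\operatorname{dist}(z^{(j)},\mathcal Z^*)\le D_j$;
- the last step of stage $j$ starts from a $(\sqrt\beta D_j/20)$-accurate pair.

In stage $0$ we have $\|\hat z\|\le D$. By (10), the initial pair is $O(\sqrt L\,D)$-accurate. Since $\sqrt{L/\beta}=ea/\mu$, Step 5 gives the claim for $j=0$.

Assume the claim through stage $j$. By (18), $\|z^{(j+1)}-\hat z\|\le D_j/10$. With (13), this gives $\|z^{(j+1)}-z^{(j)}\|\le1.1D_j$, and the same holds in earlier stages. Summing shows that $\|\hat z\|\le2.2D\le R$. Lemma 2 and (13) then give
$$\operatorname{dist}(z^{(j+1)},\mathcal Z^*)\le(e^{-1}+0.1)D_j\le D_{j+1}.$$
By (19), the pair is $(0.1+2.2C)\sqrt\beta D_{j+1}$-accurate for the new center. A universal number of steps restores the second property, which proves the claim. None of the step counts depends on $D$.

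After $\lceil\log_2(1/\epsilon)\rceil$ stages, the distance to $\mathcal Z^*$ is at most $\epsilon D$. The total number of inexact steps is $O(\log\frac a{\mu\epsilon})$, and Step 4 bounds the cost of each. The last sentence of the theorem follows from Theorem 3, since $\epsilon\le\mu/a<1/16$ implies $\log\frac a{\mu\epsilon}\asymp\log\frac1{4\epsilon}\asymp\log\frac1\epsilon$. ∎
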